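# COUNTING OSCILLATORY MODES WITH FINITE MEMORY: A TIME–MEMORY LAW FOR ANY NUMBER OF CHANNELS

Claude

*Autonomous unpublished manuscript*

A PREPRINT

## ABSTRACT

A device that counts the oscillatory modes of a multichannel recording can usually retain only a small part of what it reads. We determine, up to logarithmic factors, the resources that an exact count requires.

The recording has $m$ channels and $N$ samples. It contains at most $M$ undamped modes in a fixed band, at least $\Delta$ apart and each of power at least $\gamma\le1$ per channel, in white Gaussian noise whose level is known within a factor of two. An algorithm with $S$ bits of memory and a free random seed reads it $R$ times. Up to logarithmic factors, the count is possible if and only if

$$N\gtrsim\frac1\Delta+\frac1{\gamma\sqrt m}\qquad\text{and}\qquad RNS\gtrsim\frac1{\gamma^2}+\frac M\Delta .$$

Necessity is proved when $M$ is at least logarithmic and the powers may differ by a polynomial factor. Sufficiency is proved when $S$ is at least polylogarithmic and $R\le N$.

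The second condition does not contain $m$: the gain of a joint analysis of the channels has to be paid for in memory or in passes. Its first term is necessary with no logarithmic loss, for every number of channels and passes. For weak modes that its window resolves, an eigenvalue rule of multichannel singular spectrum analysis attains the law.

**Keywords** Multichannel singular spectrum analysis · Number of oscillatory modes · Finite memory · Time–memory trade-off · Array gain · Multi-pass streaming

## 1 Introduction

The number of oscillatory modes in a recording is used as a marker of the state of the system behind it. In a brain–computer interface or a closed-loop stimulator, this number must be produced while the samples arrive, by hardware of limited size. Three resources can then be spent on a weak mode: more sensors, a longer record and more memory.

Bernadotte and Menshikov [1] count the modes by multichannel singular spectrum analysis (MSSA). They give a condition on the window under which an oracle threshold is exact, and they measure what a joint analysis gains over a channel-wise one. They also observe that the Hankel rank counts the states of a weighted automaton, and that this number does not grow with the number of channels. That automaton generates the noiseless signal. Here we ask about the automaton that has to read the noisy signal and return the count. How many states does it need, what do additional channels save, and is a Hankel window a good use of those states?

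1. The feasible combinations of channels, record length, memory and passes are determined up to logarithmic factors, under the assumptions listed in the abstract (Theorem 1).
2. A single weak mode costs $RNS\ge c/\gamma^2$, with an absolute constant, for every $m$ and $R$ (Corollary 1). If the noise level is known exactly, or the loadings are in phase, the same bound holds for $m\le RS$. It follows from an inequality for general random waveforms with an unknown Gaussian loading (Theorem 2), which is the main technical result.
3. Counting has a second cost, of order $M/\Delta$ up to a logarithm. It arises from clusters of modes of unequal power, and it persists when no mode is weak (Theorem 3).
4. A search through nested frequency cells attains both costs (Theorem 4). For weak resolved modes, counting the large eigenvalues of the channel-averaged Hankel scatter matrix is already optimal among all algorithms, up to two logarithms (Theorem 5).

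### 1.1 Relation to earlier work

With unrestricted memory, the detection of harmonic signals is treated in [3, 4], the limits of counting and resolving close frequencies in [5, 6], and spectral detection with many channels in [7]. These works, like [1], place no limit on the memory.

Testing with finite memory goes back to Hellman and Cover [8]. The closest results are trade-offs between samples, memory and passes for biased coordinates and correlations [9, 11], and for sparse planted structures [12]. They are connected with the distributed data processing inequality of [10]. Related bounds concern tensor PCA and non-Gaussian component analysis [13, 14], and uniformity testing [15]. None of these works treats oscillatory signals.

The inequalities of [10, 11, 12] require a bounded likelihood ratio, possibly after truncation. In our problem that ratio, even averaged over the loading, becomes exponentially large on blocks much longer than $1/(\gamma\sqrt m)$. Our argument needs blocks of length up to $1/\gamma$, so it must use the memory restriction inside a block. For two parties, a dimension-free bound that is quadratic in the correlation is due to Hadar, Liu, Polyanskiy and Shayevitz [16]. Theorem 2 gives a bound of this kind along a whole record, for any number of passes.

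Several tools are borrowed:

- Föllmer's representation of entropy by a drift, and the entropic Brascamp–Lieb inequality [18, 19];
- Stam's splitting of the score of a sum [20];
- Jayram's inequality for transcripts [17];
- the reduction from set disjointness [21, 22], and the use of a polynomial that is small on an arc, as in [6].

The search of Section 5.1 combines hierarchical semi-coherent searching [23] with the frequency localization of sparse Fourier algorithms [24].

## 2 Oscillatory source model and counting machines

### 2.1 Recordings

The recording is

$$x(t)=\sum_{k=1}^{\mu}\operatorname{Re}\big(c_ke^{i\omega_kt}\big)+\sigma\varepsilon(t)\in\mathbb R^m,\qquad t=1,\dots,N,$$

where the $\varepsilon(t)$ are independent standard Gaussian vectors and $c_k\in\mathbb C^m$ is the loading of mode $k$. A loading is *in phase* if it is a complex multiple of a real vector. In [1] this is the loading of a single source, and general loadings arise when sources share a pole.

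Fix $0<\gamma\le1$, $\Gamma\ge\gamma$, an integer $M\ge1$ and $0<\Delta\le1/M$. The parameters of a recording are *admissible* if

- $0\le\mu\le M$ and $\sigma\in[1/2,1]$;
- the frequencies lie in $[\pi/4,3\pi/4]$ and are at least $\Delta$ apart;
- $\gamma\le|c_k|^2/(2m)\le\Gamma$ for every $k$.

Put $\Lambda=\log(8mN\Gamma/\gamma)$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.2 Machines

A machine with $S\ge1$ bits has $2^S$ states. It reads $x(1),\dots,x(N)$ in order, $R$ times. Each new state is an arbitrary measurable function of the old state, the current vector $x(t)$, the time, the number of the pass and a random seed. The seed is independent of the data and costs no memory. The output is a function of the last state and the seed. Computation is not restricted.

A machine *counts* if, for all admissible parameters, it returns $\mu$ with probability at least $3/4$.

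### 2.3 The law

**Theorem 1 (Time–memory law for the count)**

*(a) Let $M\ge C\log(2m/\Delta)$ and $\Gamma/\gamma\ge(2m/\Delta)^C$. Every machine that counts satisfies*

$$N\ge c\Big(\frac1\Delta+\frac1{\gamma\sqrt m}\Big),\qquad RNS\ge c\Big(\frac1{\gamma^2}+\frac M{\Delta\log(2m/\Delta)}\Big).$$

*(b) A machine that counts exists whenever*

$$R\le N,\quad S\ge\Lambda^C,\quad N\ge\Lambda^C\Big(\frac1\Delta+\frac1{\gamma\sqrt m}\Big),\quad RNS\ge\Lambda^C\Big(\frac1{\gamma^2}+\frac M\Delta\Big).\tag{1}$$

Part (a) is the combination of Corollary 1 and Theorem 3. Part (b) is Theorem 4.

## 3 The cost of a weak mode

### 3.1 Random waveforms

Let $\psi=(\psi_1,\dots,\psi_N)$ be a random sequence of real numbers. For even $m$ we also allow complex $\psi_t$, acting on $\mathbb R^m=\mathbb C^{m/2}$. Inner products are always real, so the adjoint of $\psi_t$ is $\bar\psi_t$. Assume that

$$|\psi_t|^2\le p\le\tfrac18,\qquad \mathbb E\Big|\sum_t\bar\psi_t\xi_t\Big|^2\le h\sum_t|\xi_t|^2\quad\text{for all }\xi_t\in\mathbb R^m.\tag{2}$$

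Thus $p$ bounds the instantaneous power and $h$ bounds the average spectrum.

Let the loading $G$ be standard Gaussian in $\mathbb R^m$ and independent of $\psi$. Write $\theta=(G,\psi)$ and fix $v\in[1-p,1]$. We compare

$$P_0:\ x(t)=\varepsilon(t),\qquad P_\theta:\ x(t)=\psi_tG+\sqrt v\,\varepsilon(t).$$

The mismatch of the total powers is measured by

$$\delta=m\sum_t\mathbb E\big(1-v-|\psi_t|^2\big)^2 .$$

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. The Hellinger distance is given by $d^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and it satisfies $\mathrm{TV}^2\le d^2\le\mathrm{KL}$.

The idea of the proof is to run the machine on pure noise and to build a loading out of that noise. Given this artificial loading, each sample looks like a sample of $P_\theta$. The samples are slightly negatively correlated, but a machine can notice this only by remembering the past in the direction of $\psi$. Since the data are pure noise, its memory cannot favour that direction.

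### 3.2 Information along a waveform

We use a standard identity. Let $T$ take finitely many values. Let $\mathcal G_s$, $s_0\le s\le s_1$, be generated by some initial information and by the increments of a Brownian motion $Y$, which may have a drift in this filtration. Suppose that, given the initial information, the posterior of $T$ is a smooth function of $(s,Y_s)$ for $s<s_1$. The posterior is a martingale, and Itô's formula for $x\log x$ gives

$$H(T\mid\mathcal G_{s_0})-H(T\mid\mathcal G_{s_1})=\frac12\int_{s_0}^{s_1}\mathbb E\big|\nabla\log\mathbb P(T\mid\mathcal G_s)\big|^2ds.\tag{3}$$

Here and below, such gradients are evaluated at the realized value of $T$. All posteriors below are Gaussian averages of bounded functions, and so are smooth.

**Lemma 1 (Few bits say little about a random direction)** *Let $X=(X_1,\dots,X_n)$ be standard Gaussian and let $T$ take finitely many values. Let $\psi$ satisfy (2) and be independent of $(X,T)$. Put $Z=\sum_t\bar\psi_tX_t$. Given $\psi$, let $W$ be an independent centred Gaussian vector with covariance $wI$, where $w\ge w_0>0$. Then*

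$$\mathbb E\big|\nabla\log\mathbb P(T\mid Z+W,\psi)\big|^2\le 2hH(T)/w_0^2 .$$

*Proof.* Let $z=\sum_t|\psi_t|^2$, and let $Q_\psi$ be the orthogonal projection onto $\{(\psi_tg)_t:g\in\mathbb R^m\}$. Then $z|Q_\psi\xi|^2=|\sum_t\bar\psi_t\xi_t|^2$.

Realize $X$ as the value at time 1 of a Brownian motion $Y$ in $\mathbb R^{mn}$, and put $\xi_s=\nabla\log\mathbb P(T\mid Y_s)$. By (3), $\frac12\int\mathbb E|\xi_s|^2\le H(T)$. The corresponding gradient for the motion $Q_\psi Y$ is a conditional expectation of $Q_\psi\xi_s$. So for fixed $\psi$ we have $I(Z;T)\le\frac12\int\mathbb E|Q_\psi\xi_s|^2$, and (2) gives

$$\mathbb E_\psi\big[z\,I(Z;T)\big]\le hH(T).$$

For fixed $\psi$, differentiation of the Gaussian kernel shows that the gradient in the lemma equals

$$\big(\mathbb E[Z\mid Z+W,T]-\mathbb E[Z\mid Z+W]\big)/w .$$

Given $Z+W$, the vector $Z$ is Gaussian with covariance at most $zI$. A law whose mean differs from the mean of that Gaussian by $a$ has relative entropy at least $|a|^2/(2z)$. The mean square of the gradient is therefore at most $2zI(Z;T\mid Z+W)/w^2\le2zI(Z;T)/w_0^2$. Average over $\psi$. □

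### 3.3 A short block

Consider $n$ consecutive samples with $\eta=np\le1/8$, and let $\delta$ be summed over these samples only. Let $X_1,\dots,X_n$ be standard Gaussian and independent of $\psi$, and set

$$G=W_0+\sum_{t=1}^n\bar\psi_tX_t+W_1.\tag{4}$$

Given $\psi$, the vectors $W_0$ and $W_1$ are centred Gaussian, independent of each other and of $X$, with covariances $\eta I$ and $(1-\eta-\sum_t|\psi_t|^2)I$. Then $G$ is standard Gaussian and independent of $\psi$.

**Lemma 2 (A loading made of noise)** *Let $T=T(X)$ take at most $2^b$ values. Suppose that every set $\{T=\tau\}$ is the acceptance set of a deterministic one-pass machine with $b$ bits. Let $P_\theta^T$ be the law of $T$ on data drawn from $P_\theta$. Under the coupling (4),*

$$I(T;G\mid\psi)\le Chb,\qquad \mathbb E\,\mathrm{KL}\big(\operatorname{law}(T\mid\theta)\,\|\,P_\theta^T\big)\le C\eta hb+\delta .$$

*Proof.* Let $q_t$ be the state, after $t$ samples, of the machine that belongs to the realized value of $T$. Put $\Pi_t=(T,q_{t-1})$, so that $H(\Pi_t)\le2b$. Each event $\{\Pi_t=\pi\}$ is the product of a condition on $X_1,\dots,X_{t-1}$ and a condition on $X_t,\dots,X_n$. In Steps 1–3, $\psi$ is fixed.

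*Step 1: reduction to single samples.* Condition on $G$ and on $T=\tau$. Compare the law of $q_t$ with the law of the state of the same machine under $P_\theta$. Under $P_\theta$ the samples are independent. By the chain rule and data processing, the relative entropy of the two laws grows at time $t$ by at most the mean of

$$\mathrm{KL}\big(\operatorname{law}(X_t\mid\Pi_t,G)\,\|\,\mathcal N(\psi_tG,vI)\big).$$

At time $n$ the first law is supported on accepting states, so the relative entropy is at least $-\log P_\theta^T(\tau)$.

Given $G$ alone, $X_t$ has the law $\mathcal N(\psi_tG,(1-|\psi_t|^2)I)$. Its relative entropy from $\mathcal N(\psi_tG,vI)$ is at most $m(1-v-|\psi_t|^2)^2$. Averaging over $(G,T)$ gives

$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(T\mid\theta)\,\|\,P_\theta^T\big)\le\mathcal D+m\sum_t(1-v-|\psi_t|^2)^2,$$

where

$$\mathcal D=\sum_tI(X_t;\Pi_t\mid G)-H(T\mid G).$$

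Both terms of $\mathcal D$ can be of order $b$. We must show that their difference is, on average over $\psi$, at most $C\eta hb$.

*Step 2: continuous time.* Write $X_t=Y_t-Y_{t-1}$ for a Brownian motion $Y$ in $\mathbb R^m$. For $s\in(t-1,t)$ write $\psi$ for $\psi_t$, and put

$$y=Y_s-Y_{t-1},\qquad A=W_0+\sum_{j<t}\bar\psi_jX_j,\qquad F=\int_s^n\bar\psi\,dY+W_1 .$$

These three vectors are independent, and $G=A+\bar\psi y+F$. The covariances of $A$ and $F$ are $aI$ and $fI$, with $a\le2\eta$ and $3/4\le f\le1$. Put $\kappa=a/(a+f)$. Since $a+f\ge1-p$, we have $\kappa\le3\eta$.

By the product structure,

$$\mathbb P(\Pi_t=\pi\mid A,y,F)=\varphi_\pi(A)\,\lambda_\pi(y,F),$$

with smooth factors that are positive whenever $\pi$ has positive probability. In particular, $A$ and $F$ are independent given $(\Pi_t,y)$. At $\pi=\Pi_t$ define

$$\rho_A=\nabla\log\varphi_\pi,\qquad \rho_F=\nabla_F\log\lambda_\pi,$$

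$$\beta=\nabla_y\log\lambda_\pi-\psi\rho_F,\qquad u=\nabla_y\log\mathbb E_F\lambda_\pi(y,F).$$

The vector $u$ is the gradient in (3) for $T$ and the filtration of $Y$. The vector $\beta$ is the gradient for the same filtration enlarged by $(G,W_0)$. Hence

$$\frac12\int_0^n\mathbb E|u|^2=H(T),\qquad \frac12\int_0^n\mathbb E|\beta|^2=H(T\mid G,W_0).\tag{5}$$

Posterior probabilities sum to one, so $\mathbb E[\beta\mid G,W_0,Y_{\le s}]=0$.

Given $(G,y)$, we may write

$$A=\kappa(G-\bar\psi y)+\zeta,\qquad F=(1-\kappa)(G-\bar\psi y)-\zeta,$$

where $\zeta$ is Gaussian and independent of $(G,y)$. Differentiation under the expectation over $\zeta$ gives

$$\nabla_y\log\mathbb P(\Pi_t\mid G,y)=\mathbb E\big[\beta-\kappa\psi(\rho_A-\rho_F)\mid\Pi_t,G,y\big].$$

Apply (3) to $\Pi_t$ on $(t-1,t)$, with initial information $G$. Its left side is $I(X_t;\Pi_t\mid G)$. Jensen's inequality, (5) and $H(T\mid G)\ge H(T\mid G,W_0)$ then yield

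$$\mathcal D\le\int_0^n\kappa\,\mathbb E\langle\beta,\psi(\rho_F-\rho_A)\rangle\,ds+\frac p2\int_0^n\kappa^2\,\mathbb E|\rho_A-\rho_F|^2ds.\tag{6}$$

*Step 3: the cross terms.* Given $(\Pi_t,y)$, Gaussian integration by parts shows that $\rho_A$ has the same mean as $A/a$, and $\rho_F$ has the same mean as $F/f$. The conditional mean of $\nabla_y\log\lambda_\pi$ is $u$.

The vector $\beta$ is a function of $(\Pi_t,y,F)$, so it is conditionally independent of $A$. Moreover $A$ is determined by $(W_0,Y_{\le s})$. Therefore

$$\mathbb E\langle\beta,\psi\rho_A\rangle=\mathbb E\langle\beta,\psi A\rangle/a=0.\tag{7}$$

Put $k(s)=\mathbb E\langle u,\psi\rho_F\rangle=\mathbb E\langle u,\psi F\rangle/f$. Then $\mathbb E\langle\beta,u\rangle=\mathbb E|u|^2-k$, and (5) gives the identity

$$\frac12\int_0^n\mathbb E|\beta-u|^2ds+I(T;G,W_0)=\int_0^nk\,ds.\tag{8}$$

In the filtration of $Y$ enlarged by $T$, the motion $Y$ has drift $u$; this is Doob's transform. Put $V_s=\int_s^n\bar\psi u\,ds'$ and $U(s)=\mathbb E|V_s|^2$. Then

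$$fk=\mathbb E\langle\bar\psi u,F\rangle=\mathbb E\langle\bar\psi u,V_s\rangle=-\tfrac12U'(s).$$

Since $U(n)=0$, every weight $g$ of bounded variation satisfies

$$\int_0^ngfk\,ds=\tfrac12g(0)U(0)+\tfrac12\int_0^nU\,dg.\tag{9}$$

*Step 4: averaging over the waveform.* From now on expectations include $\psi$. The process $u$ does not depend on $\psi$. By (2), Cauchy–Schwarz on each unit interval, and (5), we have $\mathbb E\,U(s)\le2hb$ for every $s$.

Use (9) with $g=1/f$ and with $g=\kappa/f$. Both weights have derivatives bounded by $Cp$ between integers and jumps bounded by $Cp$ at integers. Their initial values are at most $4/3$ and $4\eta$ respectively. Hence

$$\mathbb E\int_0^nk\,ds\le Chb,\qquad \mathbb E\int_0^n\kappa k\,ds\le C\eta hb.$$

By (8), the first bound proves $I(T;G\mid\psi)\le Chb$. It also gives $\int\mathbb E|\beta-u|^2\le Chb$.

Lemma 1, applied to the first $t-1$ samples with noise $W_0$, gives $\mathbb E|\rho_A|^2\le Chb/\eta^2$. Applied conditionally on $y$ to the normalized increments after time $s$, with noise $W_1$, it gives $\mathbb E|\rho_F|^2\le Chb$. In this second application $\psi_t$ is multiplied by $\sqrt{t-s}$, which preserves (2).

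Insert (7) into (6) and split $\beta=u+(\beta-u)$. We obtain

$$\mathbb E\mathcal D\le\mathbb E\!\int_0^n\!\kappa k+C\eta\!\int_0^n\!\big(\mathbb E|\beta-u|^2+p\,\mathbb E|\rho_F|^2\big)+Cp\eta^2\!\int_0^n\!\big(\mathbb E|\rho_A|^2+\mathbb E|\rho_F|^2\big).$$

Since $np=\eta$, each term is at most $C\eta hb$. □

### 3.4 The whole record

We need the following inequality of Jayram [17, Theorem 7], in the form used in [10]. Several parties hold independent inputs and run a deterministic communication protocol. Each input has a null law and an alternative law. Let $\mathcal L_0$, $\mathcal L_{\rm all}$ and $\mathcal L_j$ be the laws of the transcript when no party, every party, and party $j$ alone has the alternative law. Then

$$d^2(\mathcal L_0,\mathcal L_{\rm all})\le C\sum_jd^2(\mathcal L_0,\mathcal L_j).\tag{10}$$

**Theorem 2 (Dimension-free bound for any number of passes)** *Under (2), the output laws of every machine with $S$ bits and $R$ passes satisfy*

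$$d^2\big(P_0^{\rm out},\ \mathbb E_\theta P_\theta^{\rm out}\big)\le C\,(p\,h\,RNS+\delta).$$

*Proof.* By convexity we may fix the seed. Take a block of consecutive samples and fix the data outside it. Let $T$ list the $R$ states in which the machine leaves the block.

The state in which a pass enters the block is determined by the earlier entries of $T$. To verify that $T=\tau$, one can therefore run all $R$ passes at once, from the entry states prescribed by $\tau$, and compare the exit states with $\tau$. So Lemma 2 applies with $b=RS$.

If $Np\le1/8$, take the whole record as the block. The average of $\operatorname{law}(T\mid\theta)$ is $P_0^T$. The claim follows from Lemma 2 and the convexity of relative entropy.

Otherwise, cut the record into at most $CNp$ blocks of length at most $1/(8p)$. Let $\delta_j$ be the part of $\delta$ that belongs to block $j$. For any fixed data outside that block, the triangle inequality through $\operatorname{law}(T\mid\theta)$ and the two bounds of Lemma 2 give

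$$\mathbb E_\theta\,d^2(P_0^T,P_\theta^T)\le C(hRS+\delta_j).$$

Regard the blocks as parties, and the states at their boundaries as the transcript. Given the outside data, the transcript is a function of $T$. Averaging over outside data of law $P_0$ therefore gives the same bound for $\mathbb E_\theta\,d^2(\mathcal L_0,\mathcal L_j)$. For fixed $\theta$ the blocks are independent, so (10) applies. Sum over $j$ and average over $\theta$. □

**Corollary 1 (One weak mode)** *Let $\Gamma\ge C\gamma$. Every machine that counts satisfies $RNS\ge c/\gamma^2$ and $N\ge c/(\gamma\sqrt m)$. If it is only required to count for $\sigma=1$ and in-phase loadings, it satisfies $N(RS+m)\ge c/\gamma^2$ and $N\ge c/(\gamma\sqrt m)$.*

*Proof.* Put $p=C_0\gamma$ with $C_0$ a large constant. If $p>1/8$ the claims are trivial. Let $\omega$ be uniform on the band.

For the first bound, take $\psi_t=\sqrt p\,e^{i\omega t}$ and $v=1-p$. If $m$ is odd, append a channel that the machine ignores. Parseval's identity gives $h\le4p$, and $\delta=0$. The signal is one mode with $p|G|^2\le|c_1|^2\le2p|G|^2$. For suitable constants it is admissible with probability at least $0.99$, for every $m$. A machine that counts thus makes the two output laws differ by at least $0.49$ in total variation, and Theorem 2 applies.

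For in-phase loadings, take $\psi_t=\sqrt p\cos(\omega t+\phi)$ with $\phi$ uniform, and $v=1$. Now $h\le p$ and $\delta\le mNp^2$, and the same argument applies.

For this last waveform, given $\psi$, the relative entropy of $P_0$ from $\mathbb E_GP_\theta$ is $\frac m2\big(\log(1+z)-\frac z{1+z}\big)\le mz^2$, where $z=\sum_t\psi_t^2\le Np$. This gives the bound on $N$. □

## 4 The cost of resolution

A cluster of modes can be nearly silent during half of its beat period. The next proof uses this to place the two inputs of a communication problem at different times.

**Theorem 3 (Many close modes)** *Let $M\ge C\log(2m/\Delta)$ and $\Gamma/\gamma\ge(2m/\Delta)^C$. Every machine that counts satisfies*

$$N\ge\frac1\Delta,\qquad RNS\ge\frac{cM}{\Delta\log(2m/\Delta)} .$$

*This holds even if $\sigma=1$ and all loadings are real multiples of $\mathbf 1=(1,\dots,1)^\top$.*

*Proof.* We may assume $N\le M/\Delta\le\Delta^{-2}$, since otherwise both claims are trivial. Let

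$$q(z)=(1+z)(1+z^2)(1+z+z^2).$$

For $|z|=1$ and $\operatorname{Re}z=-u\le0$ we have $|q(z)|^2=8(1-u)u^2(1-2u)^2\le2/3$. Indeed, $u(1-2u)\le1/8$ on $[0,1/2]$, and $(1-u)(2u-1)^2\le2/27$ on $[1/2,1]$.

Choose an odd $k\le C\log(2m/\Delta)$ with $\sqrt{2m}\,\Delta^{-2}(2/3)^{k/2}\le1/10$. The polynomial $q^k$ has $J=5k+1$ coefficients, all of them integers between $1$ and $12^k$. Put $n=\lfloor M/J\rfloor\ge1$.

For sets $\mathcal A,\mathcal B\subseteq\{0,\dots,n-1\}$ and $z=e^{i\Delta t}$, consider the signal

$$\sqrt{2\gamma}\ \mathbf 1\,\operatorname{Re}\Big[e^{i\pi t/4}\Big(q(z)^k\sum_{j\in\mathcal A}z^{jJ}+q(-z)^k\sum_{j\in\mathcal B}z^{jJ}\Big)\Big].$$

It is admissible. An index in exactly one of the sets contributes $J$ modes. An index in both contributes $J/2$, because the odd powers cancel. Hence

$$\mu=J\big(|\mathcal A|+|\mathcal B|\big)-\tfrac32J\,|\mathcal A\cap\mathcal B| .$$

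Delete the $\mathcal B$-term at the times with $\cos\Delta t>0$, and the $\mathcal A$-term at the other times. This changes the signal by at most $\sqrt{2mN}\,n\,(2/3)^{k/2}\le1/10$ in Euclidean norm. It changes the law of the recording by at most $1/20$ in total variation.

If $N<1/\Delta$, the modified recording does not depend on $\mathcal B$, and counting is impossible. So $N\Delta\ge1$.

Now let two players hold $\mathcal A$ and $\mathcal B$. Each can generate the modified recording at the times where only that player's term remains. They simulate the machine by exchanging its state whenever the turn changes, at a cost of at most $CRSN\Delta$ bits. With $O(\log(2n))$ further bits for the cardinalities, they decide whether the sets are disjoint, with error at most $3/10$.

Disjointness requires $cn$ bits, even with shared randomness [21]. This proves $RSN\Delta\ge cn$ for large $n$. For bounded $n$ the same inequality follows from $N\Delta\ge1$. □

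## 5 Rules that attain the law

Both rules use the inequality of Montgomery and Vaughan [25]. If the angles $\vartheta_k$ are at least $\alpha$ apart on the circle and the $d_k$ are vectors, then

$$\Big|\sum_{j=1}^J\Big|\sum_kd_ke^{ij\vartheta_k}\Big|^2-J\sum_k|d_k|^2\Big|\le\frac{2\pi}\alpha\sum_k|d_k|^2.\tag{11}$$

### 5.1 A search through nested cells

**Theorem 4 (Sufficiency)** *Under (1), there is a machine that returns $\mu$ with probability at least $9/10$ for all admissible parameters.*

*Proof.* Let $\ell=\lceil C_1\Lambda\rceil$ with $C_1$ a large constant. The exponent in (1) is chosen after $C_1$. Let $D$ be the largest power of two not exceeding $\min\{N/\ell^3,\ \ell^2(1/\Delta+1/\gamma)\}$, and put

$$m'=\min\big\{m,\ \lceil\ell+\ell^4/(\gamma D)^2\rceil\big\}.$$

By (1), $D\ge\ell^2/(2\Delta)$ and $\gamma^2m'D^2\ge\ell^4/4$. Let $L_0$ be the least power of two with $L_0\ge32$ and $\gamma^2m'DL_0\ge\ell^4/4$. Then $L_0\le D$.

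*Channels.* If $m'<m$, use the seed to project the samples onto a uniformly random subspace of dimension $m'$. The noise remains white. A fixed vector keeps at least the fraction $m'/(2m)$ of its squared norm, except with probability $e^{-cm'}$ [27]. So with probability at least $0.99$ all projected loadings have squared norm at least $\gamma m'$.

*Tests.* For $L=L_0,2L_0,\dots,D$, divide the band into $\ell L$ equal cells. The cells form binary trees with at most $\ell$ levels. Let $g$ be the $\ell$-fold convolution of the uniform distribution on $L$ consecutive integers. Its Fourier transform has modulus at least $1/2$ for $|\vartheta|\le1/(\ell L)$, and at most $2^{-\ell}$ for $2\pi/L\le|\vartheta|\le\pi$.

Cut the record into segments of length $2\ell D$. In a segment, form the $J=4D/L$ frames and their energy,

$$y_j=\sqrt L\sum_tg(t-jL/4)\,e^{-i\nu t}x(t),\qquad \mathcal E(\nu)=\sum_{j=1}^J|y_j|^2 .$$

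The statistic of the cell with centre $\nu$ is $\mathcal E(\nu)-\mathcal E(\pi/8)$. The frequency $\pi/8$ lies outside the band and supplies the unknown noise level.

Let $s$ be the signal part of $(y_j)$. The frequencies $\pm\omega_k$ farther than $2\pi/L$ from $\nu$ contribute at most $2M\sqrt{2mD\Gamma}\,2^{-\ell}\le1$ to $|s|$. At $\pi/8$ all frequencies are that far. The remaining frequencies advance from frame to frame by angles in $[-\pi/2,\pi/2]$ that are at least $\Delta L/4$ apart. If the cell contains a frequency, (11) therefore gives

$$|s|^2\ge c\gamma m'D\ge c\ell^2\sqrt{m'J}.$$

Because $\sum_{j\in\mathbb Z}g(t-jL/4)=4/L$, the noise part of $(y_j)$ has a covariance of norm at most 4. Its expected energy does not depend on $\nu$. Put $\tau=C(\sqrt{m'J\ell}+\ell)$. By the Gaussian and chi-square tail bounds, the statistic lies between $|s|^2/2-\tau$ and $2|s|^2+\tau$, except with probability $Ce^{-\ell}$.

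Accept the cell if its statistic exceeds $2\tau$. There are at most $C\ell N^2$ pairs of a cell and a segment. With probability at least $0.99$, the following holds for all of them:

- a cell that contains a frequency is accepted;
- a cell whose centre is farther than $2\pi/L$ from every frequency is rejected.

At most $4\ell+1$ frames are open at a time. With probability at least $0.99$ all samples are bounded by $2^\ell$, and numbers of $C\ell$ bits then give the statistic to within 1. This error does not affect the two conclusions. One test therefore uses at most $Cm'\ell^2$ bits.

*Schedule.* Test every root, and the two children of every accepted cell. At most $CM\ell$ cells are accepted on each level, so the number of tests is $Q\le\ell L_0+CM\ell^2$.

In each segment of each pass, test the $B=\lfloor S/(Cm'\ell^2)\rfloor$ leftmost pending cells. We have $B\ge1$, because $m'\le C\ell+C\ell^{10}/(\gamma N)^2$, while (1) gives $1/(\gamma N)^2\le S/\Lambda^C$.

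By induction, the depths of the pending cells do not increase from left to right. Cells of a given depth are thus created only in a segment in which all pending cells of that depth are tested. Each depth below the roots has at most $2B$ pending cells, and the roots are generated by a counter. So the list fits in memory. The same ordering shows that the leaves are tested from left to right.

A segment with fewer than $B$ tests raises the least pending depth. The search therefore ends within $Q/B+\ell$ segments. At least $RN/(4\ell D)\ge2\ell$ segments are available, so it suffices that $RNS\ge C\ell^3Qm'D$. Now

$$Qm'D\le\ell^{O(1)}\Big(\frac1{\gamma^2}+MD+\frac M{\gamma^2D}\Big)\le\ell^{O(1)}\Big(\frac1{\gamma^2}+\frac M\Delta\Big),$$

where we used $M\le1/\Delta\le D$ and $M/\gamma\le M^2+\gamma^{-2}$. The requirement follows from (1).

*The count.* Every frequency lies in an accepted leaf. Every accepted leaf has its centre within $2\pi/D<\Delta/4$ of a frequency. The machine counts the first accepted leaf, and each later one whose centre is more than $\Delta/2$ from that of the preceding accepted leaf. The result is $\mu$. □

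### 5.2 The Hankel count

Let $H_L(x_j)$ be the $L\times K$ trajectory matrix of channel $j$, with entries $x_j(l+k-1)$ and $K=N-L+1$. Put

$$\widehat\Sigma=\frac1{mK}\sum_{j=1}^mH_L(x_j)H_L(x_j)^\top .$$

This is the average of the diagonal blocks of the scatter matrix of [1]. It belongs to the form of MSSA in which the trajectory matrices are placed side by side [2]. Let $\widehat\mu$ be half the number of eigenvalues of $\widehat\Sigma$ that exceed its median eigenvalue by more than $\gamma L/20$.

**Theorem 5 (The window is an optimal use of memory for weak modes)** *Let $8\pi/\Delta\le L\le1/(\gamma\sqrt m)$ and $K\ge C\Lambda/(\gamma^2mL)$. For all admissible parameters, $\widehat\mu=\mu$ with probability at least $9/10$. A deterministic one-pass machine with $S=O(mL\Lambda)$ bits achieves the same guarantee. At the shortest such record, $NS=O(\Lambda^2/\gamma^2)$.*

*Proof.* The hypotheses imply $K\ge L$ and $\gamma mK\ge C\Lambda$. Write $\widehat\Sigma=(\mathcal Y+\Xi)(\mathcal Y+\Xi)^\top/(mK)$, where $\mathcal Y$ and $\Xi$ are the $L\times mK$ matrices of the signal and the noise.

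*Signal.* Let $v_L(\omega)=(e^{il\omega})_{0\le l<L}$. The column space of $\mathcal Y$ is spanned by the unit vectors $v_L(\omega_k)/\sqrt L$ and their conjugates. Its row space is spanned by the unit vectors $(c_k/|c_k|)\otimes v_K(\omega_k)/\sqrt K$ and their conjugates. By (11), both Gram matrices have spectrum in $[3/4,5/4]$. So $\mathcal Y$ has $2\mu\le L/4$ non-zero singular values, each at least $\frac12\sqrt{\gamma mKL}$.

*Noise.* Cut each channel block of $\Xi$ into pieces of at most $L$ columns, all but the last of full length. There are at most $2mK/L$ pieces. The even-numbered pieces are independent, and so are the odd-numbered ones.

A piece $\Xi_0$ is a Gaussian combination of at most $2L$ matrices of norm at most 1. Wick's formula gives $\|\mathbb E(\Xi_0\Xi_0^\top)^k\|\le(2k-1)!!\,(2L)^k$. The centred moments therefore have norm at most $k!\,(5L)^k$. The matrix Bernstein inequality [26, Theorem 6.2] yields, with probability at least $0.99$,

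$$\Big\|\frac{\Xi\Xi^\top}{mK}-\sigma^2I\Big\|\le C\Big(\sqrt{\frac{L\Lambda}{mK}}+\frac{L\Lambda}{mK}\Big)\le\frac{\gamma L}{200}.$$

*Cross term.* Let the columns of $U$ and $V$ be orthonormal bases of the column and row spaces of $\mathcal Y$. For a unit vector $w$ we have $\mathbb E|U^\top\Xi w|^2\le\mathbb E|\Xi w|^2\le L$.

For a unit vector $u\in\mathbb R^L$, the coefficient of $\sigma\varepsilon_j(t)$ in $\Xi^\top u$ is $e_j\otimes u^{(t)}$. Here $u^{(t)}$ is supported on at most $L$ consecutive entries, and $\sum_t|u^{(t)}|^2=K$. The two Gram bounds give

$$\sum_j\big|V^\top(e_j\otimes u^{(t)})\big|^2\le\frac43\cdot\frac{5L}{4K}\,|u^{(t)}|^2 .$$

Hence $\mathbb E|u^\top\Xi V|^2\le2L$. The Gaussian matrix $U^\top\Xi V$ thus has variance parameter at most $2L$. By [26, Corollary 4.2], with probability at least $0.99$ its norm is at most $C\sqrt{L\Lambda}\le\frac18\sqrt{\gamma mKL}$.

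*Eigenvalues.* For a unit vector $u$ in the column space of $\mathcal Y$, these bounds give

$$u^\top\widehat\Sigma u\ge\frac{\frac12|\mathcal Y^\top u|^2+|\Xi^\top u|^2}{mK}\ge\sigma^2+0.12\,\gamma L .$$

On the orthogonal complement, the quadratic form lies within $\gamma L/200$ of $\sigma^2$. By the minimax principle, $2\mu$ eigenvalues are at least $\sigma^2+0.12\gamma L$, and the others are at most $\sigma^2+\gamma L/200$. The median lies within $\gamma L/200$ of $\sigma^2$. Hence $\widehat\mu=\mu$.

*Memory.* The matrix $\widehat\Sigma$ is determined by the first and last $L$ samples and by the $L$ running sums $\sum_{j,t}x_j(t)x_j(t+l)$, $0\le l<L$. With probability at least $0.99$, keeping $C\Lambda$ bits per number changes it by less than $\gamma L/200$ in norm. This is within the margin of the threshold. □

## 6 Applications

**Joint and channel-wise analysis.** Under the hypotheses of Theorem 1, the shortest record for a one-pass count is, up to logarithmic factors,

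$$\frac1\Delta+\frac1{\gamma\sqrt m}+\frac1S\Big(\frac1{\gamma^2}+\frac M\Delta\Big).$$

Only the second term improves with $m$. Channels beyond $\max\{1,(\gamma S)^2\}$ therefore gain at most logarithmic factors. In particular, with $S\le1/\gamma$ bits, one channel is as good as an array of the same power per channel, up to such factors. At the other extreme, a one-pass count from a record of length of order $1/(\gamma\sqrt m)$ requires $S\ge c\,mN$ by Corollary 1. That is a constant number of bits for every recorded value.

**Window and record.** The sufficient condition of [1] fails for a short window however long the record is. Theorem 5 shows that the count itself is more tolerant. Any window in its range succeeds with a record of length about $1/(\gamma^2mL)$. By Corollary 1, no algorithm with the same memory shortens that record by more than a factor $O(\Lambda^2)$.

**Other backgrounds.** A machine can generate any independent process from its seed. Theorem 2 therefore remains true when the same independent background is added under both hypotheses. The background may be coloured, spatially correlated or made of other modes.

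## 7 Discussion

Under a memory restriction the count has two costs. Finding a weak mode of unknown frequency costs $1/\gamma^2$, measured in bits times samples read. Resolving $M$ modes at separation $\Delta$ costs $M/\Delta$. More channels permit a shorter record, but they reduce neither cost beyond logarithmic factors. This is a counterpart, for noisy data, of the observation in [1] that the noiseless state count is independent of the number of channels.

The results have the following limits. The powers of $\Lambda$ are not optimized. The bound $M/\Delta$ uses clusters of logarithmic size and a polynomial range of powers, and it is not claimed for modes of comparable power. For in-phase loadings or an exactly known noise level, the bound $1/\gamma^2$ is established only for $m\le RS$. The two rules are analysed for undamped modes in white Gaussian noise, and they use the parameters of the admissible class. Machines with random access to the record are not covered. No numerical experiments are reported.
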